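# Group Fairness in Polynomial Time: 1.18-Stable Lotteries for Additive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over committees of size $K$ is stable if every rival committee $T$ is preferred to the outcome by less than a $|T|/K$ fraction of the voters, in expectation. Cheng, Jiang, Munagala and Wang proved that stable lotteries exist for approval and ranking preferences. Their algorithm is approximate, and its running time is exponential in the size of the rival committees it guards against.

We give a randomized algorithm that guards against all rival committees in polynomial time, and only asks voters to compare pairs of committees. When each voter has approval, ranking or arbitrary nonnegative additive preferences, the output is stable within a factor of $1.18$. The best published factor for additive utilities was $2$, without a polynomial-time algorithm. On any mixture of approval and ranking voters, the same algorithm returns an exactly stable lottery. The main ingredient is a probability matching inequality for weighted sums. For monotone submodular utilities with values in $\{0,\dots,U\}$, value queries give the factor $1+\ln U+\epsilon$ in time polynomial in $U$, $1/\epsilon$ and the number of candidates. The leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

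## 1 Introduction

In committee selection, voters $\mathcal N=[n]$ choose $K$ of the candidates $\mathcal C=[m]$. We assume $1\le K<m$. A standard test of fairness entitles each group of voters to its proportional share of the seats, and asks that no group could do strictly better by filling those seats on its own. There are instances in which no committee passes this test.

Cheng, Jiang, Munagala and Wang [9] therefore applied the test to lotteries. Their main theorem concerns approval and ranking preferences. It says that a stable lottery exists, and that stability within a factor $1+\epsilon$ against committees of size at most $L$ can be achieved in time $\mathrm{poly}(m^L,1/\epsilon)$. They asked whether the dependence on $m^L$ is necessary, and whether one ordinal algorithm can handle richer preferences, beginning with additive utilities.

This paper removes the dependence on $m^L$, and answers the question for additive utilities up to a factor of $1.18$.

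### 1.1 Preference Models

A committee is a subset of $\mathcal C$, and each voter $v$ has a complete and transitive preference $\succeq_v$ over committees. For a vector $p\in\mathbb R^m$, we write $p(T)=\sum_{c\in T}p_c$.

- **Approval Set.** The voter has a set $A_v\subseteq\mathcal C$ and compares committees by $|S\cap A_v|$.
- **Ranking.** The voter ranks the candidates, possibly with ties, and compares committees by their best members. The empty committee is worst.
- **Additive.** The voter has a vector $u_v\in\mathbb R_{\ge0}^m$ and compares committees by $u_v(S)$.

Different voters may follow different models. A *comparison query* shows a voter two committees of size at most $K$, and she names the better one or reports a tie. A query, or a draw of a uniformly random voter, counts as one step of computation.

### 1.2 Stable Lotteries and Approximate Stability

Following [9], let $V(S,T)=|\{v\in\mathcal N: T\succ_v S\}|$.

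**Definition 1 (Stable Lotteries).** A lottery $\Delta$ over committees of size $K$ is *$\alpha$-stable* if every committee $T$ with $1\le |T|\le K$ satisfies
$$\mathbf E_{S\sim\Delta}[V(S,T)]\le\alpha\cdot\frac{|T|}{K}\cdot n .$$
It is *stable* if all these inequalities hold strictly with $\alpha=1$.

Here $\alpha$ is an approximation factor, and not a bound on the size of $T$. A lottery that is $\alpha$-stable for some $\alpha<1$ is stable.

### 1.3 Our Results

Throughout, $\rho=20/17<1.177$. Our algorithms output a lottery as an explicit list of committees and probabilities.

**Theorem 1 (Main).** *There is a randomized algorithm that, given $\epsilon,\delta\in(0,1)$, uses only comparison queries, runs in time $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$, and outputs a lottery over committees of size $K$. With probability at least $1-\delta$:*

*(a) If every voter has Additive, Approval Set or Ranking preferences, the lottery is $(\rho+\epsilon)$-stable.*

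*(b) If every voter has Approval Set or Ranking preferences, the lottery is $\left(\frac{K}{K+1}+\epsilon\right)$-stable. In particular, $\epsilon=\frac1{2K+2}$ gives an exactly stable lottery in time $\mathrm{poly}(m,\log(1/\delta))$.*

The algorithm is not told which model a voter follows, and its running time does not depend on the magnitudes of the utilities.

Part (a) is our principal contribution. To our knowledge, the best published factor for additive utilities and general $K$ is $2$, due to Jiang, Munagala and Wang [16], and their construction does not give a polynomial-time algorithm. We do not reach the factor $1$ for additive utilities.

Part (b) contains the main theorem of [9]. Its constant cannot be lowered. If each of the $m!$ strict rankings occurs once, then $V(S,\{c\})=n/(K+1)$ whenever $c\notin S$, and every lottery omits some candidate with probability at least $1-K/m$.

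We also show that a constant factor is out of reach for submodular utilities. When they take values in $\{0,\dots,U\}$, the best factor achievable in time polynomial in $m$ and $U$ is $(1\pm o(1))\ln U$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).

**Techniques.** The proof in [9] solves a game in which an attacker chooses a rival committee. Searching for such a committee is NP-hard even for approval voters [7]. We replace the attacker's exponentially many strategies with the $m$ candidates. To do so, we bound the probability that a voter prefers $T$ by a sum of personal prices of the members of $T$. The next lemma says that cheap prices exist.

**Lemma 1 (Weighted Probability Matching).** *Let $S\subseteq\mathcal C$ be a random set whose membership indicators are independent or, more generally, negatively associated. Let $q_c=\Pr[c\in S]$ and $u\in\mathbb R^m_{\ge0}$. There is a vector $p\in\mathbb R^m_{\ge0}$, with $p_c=0$ whenever $q_c=1$, such that*
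$$\langle q,p\rangle\le\rho\qquad\text{and}\qquad \Pr[u(S)<u(T)]\le p(T)\quad\text{for all }T\subseteq\mathcal C .$$

In particular, let $T$ be a random set independent of $S$, with arbitrary correlations and with $\Pr[c\in T]\le\beta q_c$ for all $c$. Then $\Pr[u(S)<u(T)]\le\rho\beta$. The Probability Matching Lemma of [9] gives the bound $\beta$ for unit weights, and that paper left general weights open.

To prove Lemma 1, we let the distribution of $u(S)$ divide the candidates into scales. We then prove an inequality for one scale whose right side telescopes, so the number of scales does not affect the bound.

**Roadmap.** Sections 2.1 and 2.2 introduce prices and the rounding procedure. Sections 2.3 and 2.4 construct prices for the three preference models, and Section 2.5 gives the algorithm. Section 3 treats submodular utilities, and Section 4 lists open questions.

### 1.4 Related Work

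**Stable Lotteries.** Probability matching, dependent rounding and multiplicative weights were brought to this problem in [9], and we keep all three. For arbitrary monotone preferences, Jiang, Munagala and Wang [16] prove that $2$-stable lotteries exist, and that stable ones exist when $K\le3$. They round a distribution over whole committees. When all voters have Ranking preferences, only single-candidate deviations matter. For that case, Ebadian, Kahng, Peters and Shah [13] use the bound $n/(K+1)$ to obtain an exactly stable lottery in expected polynomial time.

**Stable Committees.** Becker, Greger and Peters [3] recently proved that a deterministic stable committee exists, and can be found in polynomial time, when all voters have Approval Set preferences. Exact stability in polynomial time was therefore known for each of the two pure electorates, by unrelated methods. What Theorem 1(b) adds is one comparison-based algorithm for all mixtures of them. For additive and submodular utilities, results such as [19, 21] relax the utility gain that a deviating voter must obtain. In our results, every strict gain counts.

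**Personal Prices.** Certifying stability by prices goes back to the Lindahl equilibrium. Discrete versions include Lindahl priceability [18] and the payment systems of [3]. Gao, Sun and Vondrák [14] combine Lindahl prices with strongly Rayleigh rounding to compute $3.65$-approximately stable committees for approval voters, and theirs is the closest use of these two tools. Song and Nguyen [22] define an ordinal Lindahl equilibrium that prices whole outcomes. Their algorithm is polynomial in the number of permitted deviations, which is exponential in our setting.

## 2 Stable Lotteries from Prices

In this section we prove Theorem 1. We first show that every voter has cheap prices for every choice of marginals. We then find these prices by comparisons, and adjust the marginals until no candidate is expensive.

### 2.1 A Price Formulation of Stability

**Definition 2 (Covering Prices).** A vector $p\in\mathbb R_{\ge0}^m$ *covers* voter $v$ under the lottery $\Delta$ if $\Pr_{S\sim\Delta}[T\succ_vS]\le p(T)$ for all $T\subseteq\mathcal C$.

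Suppose each voter $v$ is covered by a vector $p^v$, and that $\frac1n\sum_vp^v_c\le\alpha/K$ for every candidate $c$. Summing over voters shows that $\Delta$ is $\alpha$-stable. So we let the attacker choose a distribution $x$ over candidates. The defender replies with a lottery and with covering prices whose $x$-average is small.

### 2.2 Defender's Strategy: Pivotal Sampling

Let $x$ be a strictly positive probability vector on $\mathcal C$. Define $q=q(x)$ by $q_c=\min(1,\theta x_c)$, with $\theta$ chosen so that $\sum_cq_c=K$. Since $K\le\sum_c\theta x_c=\theta$, every $p\ge0$ that vanishes on $\{c:q_c=1\}$ satisfies
$$\langle x,p\rangle=\frac{\langle q,p\rangle}{\theta}\le\frac{\langle q,p\rangle}{K}. \tag{1}$$

We round $q$ by *pivotal sampling* [11, 23] in a fixed order. While fractional coordinates remain, take the two of smallest index and let $s$ be their sum. Give one of them the value $\min(s,1)$ and the other the remainder, choosing at random so that both expectations are preserved. Let $\Delta_q$ be the distribution of the set of coordinates that end at $1$.

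Random variables are *negatively associated* if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance. This property is preserved when nondecreasing functions are applied to the individual variables. We use two standard consequences.

- **(NA1)** If $f_1,\dots,f_r$ are nonnegative nonincreasing functions of disjoint subfamilies, then $\mathbf E\prod_if_i\le\prod_i\mathbf Ef_i$ [17].
- **(NA2)** If the $W_i$ are negatively associated and the $W_i^*$ are independent with the same marginal distributions, then $\mathbf E\,\varphi(\sum_iW_i)\le\mathbf E\,\varphi(\sum_iW_i^*)$ for every convex $\varphi$ for which the expectations exist [20].

The following properties are known (see [5, 6], and [1] for the third). We include the short derivation.

**Lemma 2.** *Let $q\in[0,1]^m$ have sum $K$, and let $S\sim\Delta_q$. Then:*

1. *$|S|=K$ and $\Pr[c\in S]=q_c$.*
2. *The membership indicators of $S$ are negatively associated.*
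3. *$\mathbf E\prod_{c\in S}z_c\le(\langle q,z\rangle/K)^K$ for all $z\in[0,1]^m$.*

*Proof.* Each step preserves the sum and the expectations, which gives the first property.

Let $G(z)=\mathbf E\prod_{c\in S}z_c$. We show that $G(z)\neq0$ when every $z_c$ lies in the open upper half-plane, by induction on the number of fractional coordinates. If there are none, $G$ is a monomial.

Otherwise let $a,b$ be the first two, with sum $s$. Replace them by a single coordinate of value $s$ if $s\le1$, and of value $s-1$ if $s>1$. Let $G'(y,\cdot)$ be the polynomial of the new vector, where $y$ is the variable of the merged coordinate. The rest of the process does not depend on which of $a,b$ carries the merged value, and $G'$ is affine in $y$. Hence, for some convex combination $\ell$ of $z_a$ and $z_b$,
$$G=G'(\ell,\cdot)\quad\text{if }s\le1,\qquad G=\ell\cdot G'(z_az_b/\ell,\cdot)\quad\text{if }s>1 .$$
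The point $\ell$ lies in the upper half-plane. So does $z_az_b/\ell$, since its reciprocal is a convex combination of $1/z_a$ and $1/z_b$. This completes the induction. Distributions with this property are called strongly Rayleigh, and they are negatively associated [5].

Finally, fix $z\in[0,1]^m$. The polynomial $\lambda\mapsto G(z+\lambda\mathbf 1)$ is monic of degree $K$, has nonnegative coefficients, and has no root in the upper half-plane. It therefore equals $\prod_{i=1}^K(\lambda+r_i)$ with all $r_i\ge0$. Comparing coefficients gives $\prod_ir_i=G(z)$ and $\sum_ir_i=\langle q,z\rangle$. The third property follows from the AM–GM inequality. ∎

**Definition 3 (Priceable Voters).** A voter is *$\alpha$-priceable* if, for every $q\in[0,1]^m$ with sum $K$, some vector $p$ covers her under $\Delta_q$, vanishes on $\{c:q_c=1\}$, and satisfies $\langle q,p\rangle\le\alpha$.

### 2.3 Prices for the Additive Setting

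We now prove Lemma 1. Together with Lemma 2, it shows that Additive voters are $\rho$-priceable. We begin with a single scale.

**Lemma 3.** *Let $Y$ be a finite sum of negatively associated random variables with values in $[0,1]$, and let $\mu=\mathbf E[Y]$. Then*
$$\mu\cdot\Pr[Y\le1]\le\rho\cdot\Pr[Y>0].$$

*Proof.* Write $Y=\sum_iW_i$, $f=\Pr[Y\le1]$ and $z=\Pr[Y=0]$. We must show that $\mu f+\rho z\le\rho$. By (NA1),
$$z\le\prod_i\Pr[W_i=0]\le\prod_i(1-\mathbf EW_i)\le e^{-\mu}. \tag{2}$$

Let $\varphi(y)=\max(2-y,0)$. Since $\varphi(0)=2$ and $\varphi\ge1$ on $[0,1]$, we have $f+z\le\mathbf E\varphi(Y)$. By (NA2), making the $W_i$ independent does not decrease $\mathbf E\varphi(Y)$.

A convex function lies below its secant line through $0$ and $1$ on the interval $[0,1]$, and lies on or above that line at every integer. So, conditioning on the other summands, we may replace each $W_i$ in turn by an independent Poisson variable of the same mean without decreasing the expectation. The sum is then Poisson with mean $\mu$, and we obtain $f+z\le(2+\mu)e^{-\mu}$. Therefore
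$$\mu f+\rho z\le\mu(2+\mu)e^{-\mu}+(\rho-\mu)z . \tag{3}$$

Suppose $\mu\ge\rho$. The last term of (3) is nonpositive. The first has derivative $(2-\mu^2)e^{-\mu}$, so it is at most $(2+2\sqrt2)e^{-\sqrt2}<1.174<\rho$.

Suppose $\mu<\rho$. By (2), the right side of (3) is at most $(\mu(1+\mu)+\rho)e^{-\mu}$. This is at most $\rho$ provided that
$$g(\mu):=\frac{e^\mu-1}{\mu}=\sum_{k\ge0}\frac{\mu^k}{(k+1)!}\ \ge\ 0.85\,(1+\mu).$$
The function $g$ is convex on $[0,\infty)$. At $\mu_0=0.773$ we have $g(\mu_0)=1.5087\ldots$ and $g'(\mu_0)=0.8506\ldots$, and the tangent line there has intercept $0.8512\ldots$. Its slope and intercept both exceed $0.85$, which proves the inequality. ∎

*Proof of Lemma 1.* Candidates with $q_c=1$ belong to $S$ almost surely. Setting their utilities to zero therefore preserves the inequality $u(S)<u(T)$ whenever it holds. So we may assume that $u_c=0$ when $q_c=1$. Let $D=\{c:u_c>0\}$, and set $p_c=0$ outside $D$.

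*The prices.* Let $F(t)=\Pr[u(S)<t]$, and let $\mathcal T$ be the finite set of positive values of $u(T)$ over $T\subseteq\mathcal C$. For $c\in D$, let $\tau_c$ be the largest maximizer of $F(t)/t$ over $\{t\in\mathcal T:t\ge u_c\}$. Set
$$p_c=u_c\cdot\frac{F(\tau_c)}{\tau_c}.$$
Consider $T$ with $t=u(T)>0$. Every $c\in T$ has $u_c\le t$, so $p_c\ge u_cF(t)/t$. Summing over $T$ gives $p(T)\ge F(t)$, as required. If $u(T)=0$, there is nothing to prove.

*The scales.* Let $t_1>t_2>\dots>t_r$ be the distinct values of $\tau_c$, and let $D_j=\{c\in D:\tau_c=t_j\}$. Every $c\in D_j$ has $u_c\le t_j$. We claim that
$$u_c>t_j\qquad\text{whenever }c\in D_i\text{ and }i<j. \tag{4}$$
Take any $c'\in D_j$. Since $t_i>t_j\ge u_{c'}$ and $t_j$ is the largest maximizer for $c'$, we have $F(t_i)/t_i<F(t_j)/t_j$. If $u_c\le t_j$, this would contradict the choice of $\tau_c=t_i$. This proves (4).

*The cost.* Let $Y_j=u(S\cap D_j)/t_j$ and $z_j=\Pr[Y_j=0]$. By (4), the event $u(S)<t_j$ forces $Y_1=\dots=Y_{j-1}=0$ and $Y_j\le1$. These are decreasing events on disjoint sets of candidates, so (NA1) gives
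$$F(t_j)\le\Pr[Y_j\le1]\prod_{i<j}z_i .$$
Each $Y_j$ satisfies the hypothesis of Lemma 3. Hence
$$\sum_{c\in D_j}q_cp_c=\mathbf E[Y_j]\,F(t_j)\le\rho\,(1-z_j)\prod_{i<j}z_i .$$
The sum over $j$ telescopes, giving $\langle q,p\rangle\le\rho\,(1-\prod_jz_j)\le\rho$. ∎

**Discussion.** Piecewise linear majorants such as $\varphi$ are a familiar tool for tail bounds [4], and Dance [10] bounds $\Pr[Y\le1]$ in terms of the mean when the summands are independent. Our argument needs the factor $\Pr[Y>0]$ on the right of Lemma 3, because that factor makes the sum telescope. Lemma 3 is nearly sharp: binomial variables approaching a Poisson variable of mean $0.77$ require a constant above $1.175$.

### 2.4 Prices for the Approval Set and Ranking Settings

In these two models, the fixed size of the committee gives a constant below $1$.

**Lemma 4.** *Approval Set and Ranking voters are $\frac K{K+1}$-priceable.*

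*Proof.* In both models there are disjoint sets $A_1,\dots,A_r$ such that $T\succ_vS$ implies, for some $j$,
$$S\cap A_i=\emptyset\ \text{ for all }i<j,\qquad\text{and}\qquad|S\cap A_j|<|T\cap A_j| . \tag{5}$$
For Approval Set, take the single set $A_v$. For Ranking, take the indifference classes from best to worst.

A committee $S\sim\Delta_q$ contains all candidates with $q_c=1$. So (5) remains true after we delete these candidates from the sets $A_j$, and we do so.

Let $N_j=|S\cap A_j|$, and let $I_j$ be the indicator of $N_1=\dots=N_{j-1}=0$. Give each member of $A_j$ the price $h_j=\mathbf E[I_j/(N_j+1)]$, and give all other candidates the price $0$. By (5),
$$\mathbf 1[T\succ_vS]\le\sum_jI_j\cdot\frac{|T\cap A_j|}{N_j+1}.$$
Taking expectations shows that these prices cover the voter.

To bound their cost, let $Q_j=\sum_{i\le j}q(A_i)$, with $Q_0=0$. Apply the third property of Lemma 2 with $z_c=0$ on $A_1\cup\dots\cup A_{j-1}$, with $z_c=1-y$ on $A_j$, and with $z_c=1$ elsewhere. This yields
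$$h_j=\int_0^1\mathbf E\left[I_j(1-y)^{N_j}\right]dy\le\int_0^1\left(1-\frac{Q_{j-1}+y\,q(A_j)}{K}\right)^Kdy .$$
Since $Q_r\le K$,
$$\sum_jq(A_j)\,h_j\le\sum_j\int_{Q_{j-1}}^{Q_j}\left(1-\frac sK\right)^Kds\le\int_0^K\left(1-\frac sK\right)^Kds=\frac K{K+1}.\qquad∎$$

### 2.5 Computing the Lottery Efficiently

Let $v$ be a voter, $x$ a strictly positive probability vector, and $\eta\in(0,1)$ an accuracy parameter. An *$\alpha$-oracle* returns a vector $p\in[0,1]^m$ such that
$$\Pr_{S\sim\Delta_{q(x)}}[T\succ_vS]\le p(T)+\eta\quad\text{for all }|T|\le K,\qquad\text{and}\qquad\langle x,p\rangle\le\frac\alpha K+\eta . \tag{6}$$

The prices in Lemma 1 depend on utilities that the algorithm cannot see. Instead of evaluating them, the oracle searches for the cheapest prices directly. The search relies on a property shared by all three models:
$$A\succeq_vB\ \Longrightarrow\ A\cup\{c\}\succeq_vB\cup\{c\}\qquad\text{for }c\notin A\cup B. \tag{7}$$

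**Lemma 5.** *There is a procedure that uses only comparison queries, runs in time $\mathrm{poly}(m,1/\eta,\log(1/\delta))$, and does not take $\alpha$ as input. If the voter is $\alpha$-priceable and satisfies (7), its output satisfies (6) with probability at least $1-\delta$.*

*Proof.* Let $\gamma=\eta/3$ and $F(T)=\Pr_{S\sim\Delta_{q(x)}}[T\succ_vS]$. Draw $O((m+\log(1/\delta))/\gamma^2)$ committees from $\Delta_{q(x)}$, and let $\hat F(T)$ be the fraction of them to which the voter strictly prefers $T$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat F(T)-F(T)|\le\gamma$ for all $T$. Assume this holds. Each value $\hat F(T)$ with $|T|\le K$ can be computed by comparisons, and $T\succeq_vT'$ implies $\hat F(T)\ge\hat F(T')$.

Define convex functions on $[0,1]^m$ by
$$e(p)=\max_{|T|\le K}\left(\hat F(T)-p(T)\right),\qquad h(p)=\langle x,p\rangle+e(p).$$
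The empty set is allowed in the maximum, so $e(p)\ge0$. The prices from Definition 3 still cover the voter when truncated at $1$. By (1), it follows that $\min h\le\alpha/K+\gamma$.

*Approximating $e(p)$.* We adapt the knapsack approximation scheme [15], rounding prices and never utilities. Let $w_c=\lceil mp_c/\gamma\rceil$. For $j\le m$, $k\le K$ and $b\le m\lceil m/\gamma\rceil$, let $B(j,k,b)$ be a most preferred set among the $T\subseteq[j]$ with $|T|=k$ and $w(T)=b$, if there is such a set.

Start from $B(0,0,0)=\emptyset$. By (7), we can take $B(j,k,b)$ to be the better of
$$B(j-1,k,b)\qquad\text{and}\qquad B(j-1,k-1,b-w_j)\cup\{j\},$$
ignoring undefined entries. Each entry costs at most one query.

If $T^*$ attains $e(p)$, then $T=B(m,|T^*|,w(T^*))$ has $\hat F(T)\ge\hat F(T^*)$ and $p(T)\le p(T^*)+\gamma$. So scanning the table finds a set $T$ with
$$\hat F(T)-p(T)\ge\max(e(p)-\gamma,\,0). \tag{8}$$

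*Minimizing $h$.* Run $J=\lceil m/\gamma\rceil^2$ steps of projected gradient descent on $[0,1]^m$, with step size $1/\sqrt J$. At the current point $p^i$, find $T_i$ satisfying (8) and use the gradient of the affine function
$$\ell_i(p)=\langle x,p\rangle+\hat F(T_i)-p(T_i).$$
We have $\ell_i\le h$ everywhere and $\ell_i(p^i)\ge h(p^i)-\gamma$. The diameter of the cube and the norms of the gradients are at most $\sqrt m$. The regret bound for online gradient descent [25] therefore gives
$$\frac1J\sum_i\ell_i(p^i)\le\min_p\frac1J\sum_i\ell_i(p)+\frac m{\sqrt J}\le\min h+\gamma .$$
By convexity, the average $\bar p$ of the iterates has $h(\bar p)\le\min h+2\gamma\le\alpha/K+3\gamma$.

*The output.* Use (8) to compute $\hat e\ge0$ with $e(\bar p)-\gamma\le\hat e\le e(\bar p)$, and return $p_c=\min(1,\bar p_c+\hat e)$. Then $\langle x,p\rangle\le h(\bar p)\le\alpha/K+\eta$.

Let $1\le|T|\le K$. Either some member of $T$ has price $1$, or
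$$p(T)\ge\bar p(T)+\hat e\ge\hat F(T)-\gamma\ge F(T)-2\gamma .$$
In both cases (6) holds for $T$. It also holds for the empty set, since a covered voter has $F(\emptyset)=0$. ∎

**Lemma 6.** *Given an $\alpha$-oracle for every voter, one can compute an $(\alpha+\epsilon)$-stable lottery with probability at least $1-\delta$. The running time and the number of oracle calls are $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$, and each call has accuracy $\eta=\epsilon/(5K)$.*

*Proof.* The algorithm has three steps.

1. Draw a multiset $\mathcal N'$ of $O((m+\log(1/\delta))/\eta^2)$ uniformly random voters.
2. Let $x^1$ be uniform on $\mathcal C$, and let $M=\lceil4\ln m/\eta^2\rceil$. In round $r=1,\dots,M$, call the oracle at $x^r$ for each voter of $\mathcal N'$, and let $p^r$ be the average of the answers. Set $x^{r+1}_c\propto x^r_c\,(1+\eta p^r_c/2)$.
3. Let $\bar\Delta$ be the uniform mixture of the lotteries $\Delta_{q(x^r)}$ for $r\le M$. Draw $O((m+\log(1/\delta))/\eta^2)$ committees from $\bar\Delta$, and output their empirical distribution $\Delta$.

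By Hoeffding's inequality and a union bound, both of the following hold with probability at least $1-\delta$:

- For all $4^m$ pairs $(S,T)$, the fraction of $\mathcal N'$ that strictly prefers $T$ to $S$ is within $\eta$ of $V(S,T)/n$.
- For all $T$, the expectations of $V(S,T)/n$ under $\Delta$ and $\bar\Delta$ differ by at most $\eta$.

Let $\bar p=\frac1M\sum_rp^r$. The regret bound for multiplicative weights with gains in $[0,1]$ [2], together with (6), shows that for every candidate $c$,
$$\bar p_c\le\frac1M\sum_r\langle x^r,p^r\rangle+\frac\eta2+\frac{2\ln m}{\eta M}\le\frac\alpha K+2\eta .$$
Now average the first inequality of (6) over $\mathcal N'$ and over the rounds, and add the two sampling errors. For $1\le|T|\le K$, we get
$$\frac1n\,\mathbf E_{S\sim\Delta}[V(S,T)]\le\bar p(T)+3\eta\le|T|\left(\frac\alpha K+5\eta\right)=(\alpha+\epsilon)\frac{|T|}K.\qquad∎$$

*Proof of Theorem 1.* Run the algorithm of Lemma 6 with the procedure of Lemma 5. Allow failure probability $\delta/2$ for the former, and divide another $\delta/2$ among the oracle calls. All voters satisfy (7). By Lemmas 1, 2 and 4, they are all $\rho$-priceable in case (a), and all $\frac K{K+1}$-priceable in case (b). ∎

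## 3 Approximate Stability for Submodular Utilities

Now suppose each voter has a monotone submodular utility $u_v:2^{\mathcal C}\to\{0,1,\dots,U\}$, where $U\ge1$. A *value query* returns $u_v(S)$ for a given $S\subseteq\mathcal C$. A $2$-stable lottery always exists in this setting [16], so the lower bound below is purely computational.

**Theorem 2.** *(a) With value queries, a $(1+\ln U+\epsilon)$-stable lottery can be computed with probability at least $1-\delta$ in time $\mathrm{poly}(m,U,1/\epsilon,\log(1/\delta))$.*

*(b) Fix $\kappa\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized $\mathrm{poly}(m,U)$-time algorithm outputs a $((1-\kappa)\ln U)$-stable lottery with probability at least $2/3$ on all instances with sufficiently large $U$. This holds even for one voter with an explicitly given coverage utility.*

### 3.1 A Logarithmic Factor Is Achievable

*Proof of Theorem 2(a).* By Lemma 6, it suffices to build a $(1+\ln U)$-oracle with failure probability $\delta$. Fix a utility $u$ and a vector $x$. Let $q=q(x)$, $\mathcal C_1=\{c:q_c=1\}$ and $\gamma=\eta/3$. Write $F(t)=\Pr_{S\sim\Delta_q}[u(S)<t]$, and note that $F(t)=0$ for $t\le u(\mathcal C_1)$.

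*One target value.* Fix an integer $t$ with $u(\mathcal C_1)<t\le u(\mathcal C)$. The deficit
$$d(R)=\max(t-u(R\cup\mathcal C_1),\,0)$$
is integer valued, nonincreasing and supermodular. When $d(R)>0$, define
$$y_c(R)=\frac{d(R)-d(R\cup\{c\})}{d(R)}\in[0,1].$$
This vector vanishes on $\mathcal C_1$. By supermodularity, its sum over any $T$ with $u(T)\ge t$ is at least $1$. These are Wolsey's inequalities for submodular cover [24]. We look for a set $R$ whose vector is cheap.

Give each candidate $c$ an independent exponential clock of rate $q_c$, and let $R_s$ be the set of candidates whose clocks ring by time $s$.

The multilinear extension of a supermodular function is concave along every direction that raises one coordinate and lowers another equally [8]. Pivotal sampling makes mean-preserving moves in these directions. So $\mathbf E\,d(S)$ is at most the expected deficit under independent rounding of $q$. Since $1-e^{-q_c}\le q_c$, we obtain
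$$F(t)\le\mathbf E\,d(S)\le\mathbf E\,d(R_1). \tag{9}$$

Suppose $F(t)>\gamma$, and let $\Lambda=\ln\frac U{F(t)-\gamma}$. Call $R$ *cheap* if $d(R)>0$ and $\langle q,y(R)\rangle<\Lambda$. Let $\sigma$ be the first time at which $R_s$ is cheap.

At a set $R$ that is not cheap, the deficit falls at the expected rate
$$\sum_cq_c\big(d(R)-d(R\cup\{c\})\big)\ge\Lambda\,d(R).$$
Thus $a(s)=\mathbf E[d(R_s)\mathbf 1[\sigma>s]]$ satisfies $a'(s)\le-\Lambda a(s)$, and $a(1)\le Ue^{-\Lambda}=F(t)-\gamma$. By (9), $F(t)\le a(1)+U\Pr[\sigma\le1]$. Hence $\Pr[\sigma\le1]\ge\gamma/U$.

The order in which the clocks ring can be sampled by drawing candidates without replacement, with probabilities proportional to $q$. Sample $O((U/\gamma)\log(2U/\delta))$ such orders. Among their prefixes $R$ with $d(R)>0$, including the empty prefix, choose one that minimizes $\langle q,y(R)\rangle$. Call its vector $y^t$. With probability at least $1-\delta/2$,
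$$\langle q,y^t\rangle\le\ln\frac U{F(t)-\gamma}\qquad\text{for all targets }t\text{ with }F(t)>\gamma . \tag{10}$$

*Combining the targets.* By sampling from $\Delta_q$, obtain an empirical version $\hat F$ of $F$ that is within $\gamma$ of $F$ at $t=0,\dots,U$, with probability at least $1-\delta/2$. Let $f_t=\max(\hat F(t)-2\gamma,0)$. This sequence is nondecreasing, and
$$F(t)-3\gamma\le f_t\le\max(F(t)-\gamma,0).$$
Return
$$p=\sum_{t=u(\mathcal C_1)+1}^{u(\mathcal C)}(f_t-f_{t-1})\,y^t\in[0,1]^m .$$
Every $T$ satisfies $p(T)\ge f_{u(T)}\ge F(u(T))-\eta$. By (10),
$$\langle q,p\rangle\le\sum_{t:f_t>0}(f_t-f_{t-1})\ln\frac U{f_t}\le\int_0^1\ln\frac Uf\,df=1+\ln U .$$
Since $p$ vanishes on $\mathcal C_1$, inequality (1) completes the proof of (6). ∎

### 3.2 The Logarithmic Factor Is Necessary

*Proof of Theorem 2(b).* For every fixed $\kappa'>0$, it is NP-hard to approximate Set Cover within $(1-\kappa')\ln U$, where $U$ is the size of the universe [12].

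Given a Set Cover instance, make its sets the candidates. Introduce one voter, whose utility is the number of elements covered. Instances with bounded $U$ are easy, so we may assume that $U$ is large. In particular, $\alpha=(1-\kappa)\ln U\ge1$.

Let $T$ be a minimum cover, let $k=|T|$, and let $K=\lfloor\alpha k\rfloor+1$. If $K\ge m$, then all the sets together form a cover of size at most $K$. Otherwise, every $\alpha$-stable lottery over committees of size $K$ satisfies
$$\Pr[S\text{ is not a cover}]=\mathbf E[V(S,T)]\le\frac{\alpha k}K<1 ,$$
so its support contains a cover.

Run the supposed algorithm for every committee size, and keep the smallest cover found, with $\mathcal C$ as the default. With probability at least $2/3$, this cover has size at most $\alpha k+1\le(1-\kappa/2)\,k\ln U$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 4 Conclusions

The main question we leave open is whether Lemma 1 holds with the constant $1$ for pivotal sampling. The procedure of Lemma 5 finds nearly optimal prices without knowing their cost in advance. A positive answer would therefore show that our algorithm, unchanged, is $(1+\epsilon)$-stable for additive utilities. Because Lemma 3 is nearly sharp, a proof would have to use the interaction between scales.

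It would also be interesting to obtain a comparable factor in polynomial time when candidates have different costs and every outcome must respect the budget.
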